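# A Sharp Threshold on Round Length for Learning Interruption Policies with Multi-Sampling Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-sampling multi-armed bandit (MSMAB) of Wu et al. (2019), the agent samples one arm repeatedly in each round, and the environment is assumed to stay fixed until the round ends. This paper determines how light the tail of the round cost can be. Suppose that every sample costs at most 1 and pays at most its cost. Sublinear regret is compatible with a bounded exponential moment of order $\theta$ for the round cost if and only if $\theta<\theta_0$, where $\theta_0=1.278\ldots$ solves $\theta=1+e^{-\theta}$. Below the threshold, a new sampling rule gives regret $\mathcal O(\sqrt{nK\ln K})$ for $n$ rounds and $K$ arms. The rule of Wu et al. has exponent 1. At and above the threshold, an example with two interruption lengths forces linear regret.

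## 1. Introduction

A reinforcement learning (RL) agent can become trapped in a game level, so training episodes are usually interrupted after some number of steps. Bandit methods have been used to choose such limits for randomized solvers (Gagliolo & Schmidhuber, 2007) and for tasks whose distribution never changes (Cayci et al., 2020; Sharoff et al., 2020). Because an RL agent does change during training, Wu et al. (2019) introduced the adversarial MSMAB model. Their algorithm Exp3.P.MS has an expected regret bound of $17.33\sqrt{nK\ln K}$. Its central device is to end the round with probability $c$ after a sample of cost $c$. The expected cost of a round is then 1, and its total reward is an unbiased estimate of the reward per unit cost.

The price of this device is that some rounds are long. Long rounds strain the model, which treats the RL agent as unchanged within a round. The round cost of Exp3.P.MS has a tail of order $e^{-v}$ and is cut off near $2\ln(n+1)$. This leaves open whether a policy with much shorter rounds can still learn.

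We answer the question with an exact threshold. The tail exponent can be raised from 1 to $\theta_0=1.278\ldots$ with expected regret at most $15\sqrt{nK\ln K}$. In contrast, every policy whose round costs have a bounded exponential moment of order $\theta_0$ has linear worst-case regret. The lower bound does not assume unbiased estimation, and it allows the agent to use the side-information that interruptions provide. We also find the threshold when costs have a known lower bound, and we show that a hard cap on the round cost must be at least of order $\ln n$ for square-root regret. To our knowledge, no earlier work gives such a threshold.

## 2. Problem Setup and Main Result

### 2.1. Problem Formulation

Fix a known number $a\in[0,1)$. A distribution of a reward and a cost $(r,c)$ is *admissible* if $0\le r\le c$, $0<c\le1$ and $c\ge a$. The setting of Wu et al. (2019) is $a=0$.

There are $K\ge2$ arms. At round $t$, an adversary who knows the past gives each arm $i$ an admissible distribution, with rate $\rho_{i,t}=\mathbb E[r_{i,t}]/\mathbb E[c_{i,t}]$. The agent selects one arm $I_t$ and draws independent samples from it. It draws at least one sample and may stop by any randomized rule. Let $R_t$ and $C_t$ be the total reward and cost of the round. The regret, as defined by Wu et al., is

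$$\mathrm{Reg}(n)=\max_{i}\sum_{t=1}^n\rho_{i,t}C_t-\sum_{t=1}^nR_t. \tag{1}$$

In an *interruption game*, each level has a random length $L$ and a prize $V\le L$, and arm $i$ has an interruption length $\tau_i$. A pull returns $c=\min(L,\tau_i)$ and $r=V\mathbb 1_{L\le\tau_i}$, and it reveals whether the level was completed.

We measure the length of rounds by the condition

$$\frac1n\sum_{t=1}^n\mathbb E\big[e^{\theta C_t}\big]\le M. \tag{2}$$

To state the threshold, put $\psi_c(\theta)=\int_0^\theta e^{-cv}\,dv$. This equals $(1-e^{-\theta c})/c$ for $c>0$ and $\theta$ for $c=0$. Define $\theta_a>0$ by

$$\psi_a(\theta_a)=1+e^{-\theta_a}. \tag{3}$$

As a function of $\theta$, the left side increases from 0 to a limit above 1, and the right side decreases from 2 to 1. The root therefore exists and is unique. Since $\psi_c$ decreases in $c$, we have $\theta_a\ge\theta_0=1.27846\ldots$.

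### 2.2. Expected Regret Bounds

**Theorem 1 (Linear regret at and above the threshold)** *Let $a\in[0,1)$, $K\ge2$, $\theta\ge\theta_a$ and $M\ge1$. There are a constant $\kappa=\kappa(a,\theta,M)>0$ and an oblivious adversary such that, for every $n$, every policy satisfying (2) against this adversary has*

$$\mathbb E[\mathrm{Reg}(n)]\ge\kappa n.$$

*The adversary draws each round independently from a finite list of admissible interruption games. If $\theta>\theta_a$, one can take $\kappa=k_1M^{-k_2}$, where $k_1,k_2>0$ depend only on $a$ and $\theta$.*

The matching policy is Algorithm 1. Its starting point is the expansion $1/\mu=\beta\sum_{k\ge0}(1-\beta\mu)^k$, which Blanchet et al. (2015) and Moka et al. (2019) use to estimate a reciprocal mean. The rule of Wu et al. corresponds to $\beta=1$, where each factor $1-\beta c$ is a probability of continuing. A larger $\beta$ gives faster decay on small costs, but it makes some factors negative.

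We record the sign of these factors in a parity bit $Z$, as in the even-parity construction of Flajolet et al. (2011). The remaining difficulty is that the samples spent on finding $Z$ also count toward the cost of the round. Step (3) corrects for them exactly, using the fact that the last cost in step (2) is independent of $Z$.

---

**Algorithm 1** Exp3.Parity

**Parameters:** $\beta=1+e^{-\theta_a}$, $\ \phi(c)=c/(1-e^{-\theta_ac})$, $\ b=\phi(1)$, $\ \eta=\sqrt{\ln K/(7nK)}$.

Start with weights $w_i=1$. For each round $t=1,\dots,n$:

(1) Draw $I_t$ with probabilities $p_{i,t}=w_i/\sum_jw_j$. Pull it once, at cost $c_0$. With probability $(1-c_0)/b$ go to step (2). Otherwise go to step (4).

(2) Set $Z=1$, not frozen. Repeatedly pull the arm, observe its cost $c$, and draw a fresh uniform $U\in(0,1)$:

- if $U>e^{-\theta_ac}$, set $c^*=c$ and leave the loop;
- otherwise, if $U>|1-\beta c|$, freeze $Z$;
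- otherwise, if $\beta c>1$ and $Z$ is not frozen, replace $Z$ by $1-Z$.

(3) With probability $Z\beta(b-\phi(c^*))$, run a second loop: pull the arm repeatedly, and after each cost $c$ leave with probability $\min(\beta c,1)$.

(4) Divide $w_{I_t}$ by $1+\eta(C_t-R_t)/p_{I_t,t}$.

---

**Theorem 2 (Expected regret of Exp3.Parity)** *Let $a\in[0,1)$, $K\ge2$ and $n\ge1$. For every admissible distribution, the cost $C$ of a round of Algorithm 1 satisfies*

$$\mathbb E[C]=1,\qquad \mathbb P(C>3+v)\le(1+\theta_av)e^{-\theta_av}\quad(v\ge0). \tag{4}$$

*Against every nonoblivious adversary, (2) holds for each $0<\theta<\theta_a$ with $M=e^{3\theta}(1-\theta/\theta_a)^{-2}$, and*

$$\mathbb E[\mathrm{Reg}(n)]\le15\sqrt{nK\ln K}.$$

Thus, for fixed $K$ and $\theta>0$, sublinear worst-case regret is achievable under (2) with some $M$ independent of $n$ **if and only if $\theta<\theta_a$**. All proofs are in the supplemental materials.

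### 2.3. Modification by a Cost Cap

Exp3.P.MS also imposes a deterministic cap on the round cost. The logarithmic order of that cap cannot be improved.

**Corollary 1 (Rounds of bounded cost)** *There are $k_1,k_3>0$, depending only on $a$, such that every policy that guarantees $C_t\le B$ has worst-case expected regret at least $k_1ne^{-k_3B}$. Conversely, let $B\ge4$, and end the sampling in Algorithm 1 as soon as the round cost exceeds $B-1$. Then $C_t\le B$ and*

$$\mathbb E[\mathrm{Reg}(n)]\le15\sqrt{nK\ln K}+nBe^{-\theta_a(B-4)}.$$

For fixed $K$, regret $\mathcal O(\sqrt n)$ therefore requires $B=\Omega(\ln n)$, and $B=4+0.4\ln n$ suffices.

## 3. A Hard Example

We now describe the adversary of Theorem 1. The long arm will have the higher average rate. However, an agent with short rounds cannot avoid spending too much of its time on that arm in the rounds where it is worse.

### 3.1. A Game with Four Types of Level

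Take $\tau\in(a,1)$ and $u\in(0,1/8]$ with $\tau+u<1$. Arm 1 interrupts at $\tau$ and arm 2 at 1. Any further arms are copies of arm 1 and are identified with it. The game $\mathcal G(x,\delta)$ draws its levels as follows.

| Type $k$ | Length $L_k$ | Prize | Probability $\pi_k(x,\delta)$ |
|---|---|---|---|
| 1 | $\tau$ | $\tau$ | $u$ |
| 2 | $\tau+u$ | $0$ | $(1-u-x)/2-\delta$ |
| 3 | $\tau+u$ | $2u^2$ | $(1-u-x)/2+\delta$ |
| 4 | $1$ | $u(1-\tau)$ | $x$ |

These probabilities are valid whenever $0\le x\le1/4$ and $|\delta|\le u$. The observations from arm 1 have the same distribution in all the games, and its rate is $u$. Arm 2 has mean cost

$$\mu(x)=\tau+u(1-u)+(1-\tau-u)x$$

and mean reward $u\mu(x)+2u^2\delta$. The gap between the two rates is therefore

$$\Delta=\rho_2-\rho_1=2u^2\delta/\mu(x). \tag{5}$$

### 3.2. The Adversary

For a stopping rule on arm 2, let $h(x,\delta)$ be the expected round cost in $\mathcal G(x,\delta)$. Nacu & Peres (2005) showed that simulation with exponential tails forces analyticity. We use a quantitative form of their idea. An exponential moment in one test game extends $h(\cdot,0)$ to a complex disc, and $h$ is divisible by $\mu$. When $\theta\ge\theta_a$, the disc reaches or nearly reaches the negative zero of $\mu$. Extrapolating to that point gives the following lemma.

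**Lemma 1 (Extrapolation weights)** *Let $\theta\ge\theta_a$ and $M\ge1$. There are $\tau$ and $u$, a test game $\mathcal G(x^\circ,0)$, nodes $x_0,\dots,x_m\in[0,1/4]$, and real weights $\lambda_j$ with $\sum_j\lambda_j=1$, with the following property. Put*

$$\Lambda=\sum_j|\lambda_j|,\qquad \varepsilon=\frac{\tau u^3}{96M\Lambda}.$$

*If a stopping rule on arm 2 has $Q=\mathbb E[e^{\theta C}]<\infty$ in the test game, then for all real $\delta_j$ with $|\delta_j|\le\varepsilon/(2u^2)$,*

$$\Big|\sum_j\lambda_jh(x_j,\delta_j)\Big|\le\frac{Q}{48M}. \tag{6}$$

*If $\theta>\theta_a$, then $\tau$ and $u$ do not depend on $M$, and $\Lambda\le k_4M^{k_5}$ for constants depending only on $a$ and $\theta$.*

We turn the signed weights into a prior, as in moment-matching lower bounds (Lepski et al., 1999). In each round the adversary independently draws one row of the following table and sets $\delta$ by (5).

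| Probability | Parameter $x$ | Gap $\Delta$ |
|---|---|---|
| $1/3$ | $x^\circ$ | $0$ |
| $1/3$ | $1/4$ | $-\varepsilon/(2\Lambda)$ |
| $\lvert\lambda_j\rvert/(3\Lambda)$, for $j=0,\dots,m$ | $x_j$ | $\varepsilon\operatorname{sign}(\lambda_j)$ |

Since $\mu\le1$ and $\Lambda\ge1$, every row has $|\delta|\le\varepsilon/(2u^2)\le u$. The agent may know this table. Only the row drawn in the current round is hidden.

### 3.3. Comparison with Exp3.P.MS

Let $\vartheta_a$ solve $\psi_a(\vartheta_a)=1$. The rule of Wu et al. continues with probability $1-c\le e^{-\vartheta_ac}$, so it has tail exponent at least $\vartheta_a$. By (3), $\vartheta_a<\theta_a$.

| Minimum cost | $\vartheta_a$ | Optimal exponent $\theta_a$ |
|---|---|---|
| $a=0$ | $1$ | $1.278\ldots$ |
| $a=1/2$ | $2\ln2=1.386\ldots$ | $2\ln(1+\sqrt2)=1.762\ldots$ |

Without its cap, their rule has expected cost 1 on every fixed cost sequence with infinite sum, because $\sum_kc_k\prod_{j<k}(1-c_j)$ telescopes. Its exponent is optimal among rules with this stronger property.

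**Proposition 1 (Rules that are exact on every sequence)** *Suppose that a stopping rule has $\mathbb E[C]=1$ on every fixed sequence of admissible costs with infinite sum and zero rewards. For each $\theta>\vartheta_a$, it has $\mathbb E[e^{\theta C}]=\infty$ on some constant sequence.*

The improvement from $\vartheta_a$ to $\theta_a$ thus depends on the samples within a round being drawn from a common distribution.

## 4. Conclusion

We have found the exact exponential moment of the round cost at which the regret of MSMAB changes from square-root to linear. The sampling rule of Exp3.P.MS can be improved up to this threshold and no further, and its logarithmic cap has the right order. The lower bound concerns the regret (1) with one arm per round. We have not determined the best exponents $k_2$ and $k_3$, or the optimal dependence on $K$ below the threshold.

## Supplemental Materials

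We use Wald's identity throughout. If a stopping rule draws $N$ samples from one distribution, then $\mathbb E[C]=\mathbb E[c]\,\mathbb E[N]$ and $\mathbb E[R]=\mathbb E[r]\,\mathbb E[N]$. In particular, $\mathbb E[R]=\rho\,\mathbb E[C]$.

### A. Proof of Lemma 1

**Choice of parameters.** Put $\zeta=1/(192M)$ and

$$s=\frac{1-u-(1+u)e^{-\theta\tau}}{e^{-\theta\tau}+e^{-\theta}},\qquad x^\circ=e^{-\theta}s.$$

For fixed $\tau$ and small $u$ we have $s>0$. Direct substitution gives

$$\lim_{u\to0}\frac{\mu(-s)}{\tau}=\frac{1+e^{-\theta}-\psi_\tau(\theta)}{e^{-\theta\tau}+e^{-\theta}}.$$

As $\tau\downarrow a$, the right side tends to a negative number if $\theta>\theta_a$, and to zero if $\theta=\theta_a$.

If $\theta>\theta_a$, fix $\tau$ and $u$, independently of $M$, with $s>0$ and $\mu(-s)<0$. Since $\mu(0)>0$, there is $y\in(0,s)$ with $\mu(-y)=0$.

If $\theta=\theta_a$, choose $\tau$ and $u$ with $s>0$ and $|\mu(-s)|<\zeta\tau$, and take $y$ slightly below $s$.

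In both cases,

$$0<y<s,\qquad|\mu(-y)|\le\zeta\tau. \tag{7}$$

The definition of $s$ also gives

$$1-u-x^\circ=e^{-\theta\tau}(1+u+s)>0, \tag{8}$$

so the test game $\mathcal G(x^\circ,0)$ is valid.

**Analytic continuation.** For a word $w\in\{1,2,3,4\}^k$, let $\sigma(w)$ be the probability that the rule makes pull $k+1$ when it is fed the types $w$. Define

$$G(x,\delta)=\sum_{k\ge0}\ \sum_{w\in\{1,2,3,4\}^k}\sigma(w)\prod_{l=1}^k\pi_{w_l}(x,\delta).$$

In a valid game, $G$ is the expected number of pulls, so $h=\mu G$.

For complex $x,\delta$ with $|x|\le s$ and $|\delta|\le u$, every type satisfies

$$|\pi_k(x,\delta)|\le e^{\theta L_k}\pi_k(x^\circ,0).$$

This is immediate for types 1 and 4. For types 2 and 3, the left side is at most $(1+u+s)/2$, and (8) applies.

Let $S_k$ be the cost of the first $k$ pulls, and let $\mathbb E^\circ$ denote expectation in the test game. Each pull costs at least $\tau$, so $S_k\le C-(N-k)\tau$ for $k<N$. The series for $G$ is therefore dominated termwise by a series with sum

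$$\mathbb E^\circ\Big[\sum_{k<N}e^{\theta S_k}\Big]\le\frac{Q}{e^{\theta\tau}-1}\le\frac Q\tau, \tag{9}$$

where we used $\theta\ge1$. Thus $G$ is continuous on the closed polydisc, holomorphic in its interior, and bounded by $Q/\tau$. We extend $h$ by $h=\mu G$.

**Extrapolation.** Let

$$\omega=\min\Big\{\frac14,\frac{s-y}3\Big\},\qquad q=\frac{y+\omega}{s-\omega}<1.$$

Let $m$ be the least positive integer such that

$$\frac{s(1+s)}{\tau(s-y)}\,q^{m+1}\le\zeta. \tag{10}$$

Take the nodes $x_j=\omega j/m$ and the Lagrange weights for the point $-y$,

$$\lambda_j=\prod_{k\ne j}\frac{-y-x_k}{x_j-x_k}.$$

They sum to 1, and

$$\Lambda\le\sum_{j=0}^m\frac{(y+\omega)^m}{(\omega/m)^m\,j!\,(m-j)!}\le\Big(\frac{2e(y+\omega)}{\omega}\Big)^m.$$

If $\theta>\theta_a$, then $\tau,u,s,y$ are independent of $M$. Hence $m=\mathcal O(1+\ln M)$, which gives the stated bound on $\Lambda$.

Hermite's remainder formula for polynomial interpolation gives

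$$h(-y,0)-\sum_j\lambda_jh(x_j,0)=\frac1{2\pi i}\oint_{|z|=s}\ \prod_{j=0}^m\frac{-y-x_j}{z-x_j}\cdot\frac{h(z,0)}{z+y}\,dz.$$

On the circle, $|h(z,0)|\le(1+s)Q/\tau$, and each factor of the product has modulus at most $q$. By (10), the right side has modulus at most $\zeta Q$. By (7) and (9), $|h(-y,0)|\le\zeta Q$. Therefore

$$\Big|\sum_j\lambda_jh(x_j,0)\Big|\le2\zeta Q=\frac Q{96M}.$$

Finally, apply the Schwarz lemma in $\delta$, using (9) and $\mu(x_j)\le1$:

$$|h(x_j,\delta_j)-h(x_j,0)|\le\frac{2Q}{\tau}\cdot\frac{|\delta_j|}u\le\frac{Q\varepsilon}{\tau u^3}=\frac{Q}{96M\Lambda}.$$

Multiplying by $|\lambda_j|$, summing, and adding the previous bound proves (6). ∎

### B. Proof of Theorem 1

Use the adversary of Section 3.2, and let $\Delta_t$ be the gap at round $t$. By Wald's identity, the expected regrets against arms 2 and 1 are, respectively,

$$A_2=\mathbb E\sum_t\Delta_tC_t\mathbb 1_{I_t=1},\qquad A_1=-\mathbb E\sum_t\Delta_tC_t\mathbb 1_{I_t=2}.$$

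We have $\mathbb E[\mathrm{Reg}(n)]\ge\max(A_1,A_2)$. Let $n_i$ be the expected number of rounds spent on arm $i$, so that $n_1+n_2=n$.

Let $\mathcal F_t$ contain the agent's random seed and all earlier rounds. It determines $I_t$ and the stopping rule of round $t$, and it is independent of the row drawn in that round.

**Rounds on arm 1.** The observations do not depend on the row, so $C_t$ and $\Delta_t$ are independent given $\mathcal F_t$. Moreover, $C_t\ge\tau$ and

$$\mathbb E[\Delta_t\mid\mathcal F_t]=\frac{\varepsilon}{3\Lambda}\Big(\sum_j\lambda_j-\frac12\Big)=\frac\varepsilon{6\Lambda}.$$

It follows that

$$A_2\ge\frac{\tau\varepsilon}{6\Lambda}\,n_1. \tag{11}$$

**Rounds on arm 2.** Let $Q_t$ be the exponential moment of the current rule in the test game. That game has probability $1/3$, so $Q_t\le3\,\mathbb E[e^{\theta C_t}\mid\mathcal F_t]$. This is almost surely finite by (2). In the row with $x=1/4$, the first pull alone has mean cost at least $1/4$. Lemma 1 now gives

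$$\mathbb E[-\Delta_tC_t\mid\mathcal F_t]\ge\frac\varepsilon{3\Lambda}\Big(\frac18-\frac{Q_t}{48M}\Big)\ge\frac{\varepsilon}{24\Lambda}\Big(1-\frac{\mathbb E[e^{\theta C_t}\mid\mathcal F_t]}{2M}\Big).$$

Summing over these rounds and applying (2), we obtain

$$A_1\ge\frac\varepsilon{24\Lambda}\Big(n_2-\frac n2\Big). \tag{12}$$

Either $n_1\ge n/4$ or $n_2\ge3n/4$. By (11) in the first case and (12) in the second,

$$\mathbb E[\mathrm{Reg}(n)]\ge\frac{\tau\varepsilon}{96\Lambda}\,n=\frac{\tau^2u^3}{96^2M\Lambda^2}\,n.$$

The last assertion of Lemma 1 gives the polynomial dependence on $M$ when $\theta>\theta_a$. ∎

### C. Proof of Theorem 2

**The algorithm is well defined.** For an admissible cost $c$, we have $\psi_c(\theta_a)\le\psi_a(\theta_a)=\beta$, so $1-\beta c\le e^{-\theta_ac}$. Also $\beta c-1\le e^{-\theta_a}\le e^{-\theta_ac}$. Hence

$$|1-\beta c|\le e^{-\theta_ac}. \tag{13}$$

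The function $\phi(c)=1/\psi_c(\theta_a)$ is increasing, so $1/\beta\le\phi(c)\le b=1/(2-\beta)$. Since $1<\beta\le\theta_0<4/3$, we have $b>1$ and

$$0\le\beta(b-\phi(c))\le\frac{2\beta-2}{2-\beta}<1.$$

All probabilities in the algorithm are therefore valid.

**The expected cost.** Fix an admissible distribution with mean cost $\mu$. Put $\alpha_+=\mathbb E(1-\beta c)_+$ and $\alpha_-=\mathbb E(\beta c-1)_+$.

While $Z$ is not frozen, (13) shows that a pull in step (2) has three possible effects. With probability $\alpha_+$, it leaves $Z$ unchanged and unfrozen. With probability $\alpha_-$, it flips $Z$. Otherwise it makes the current value final, by freezing it or by ending the loop. Conditioning on the first pull,

$$\mathbb E[Z]=(1-\alpha_+-\alpha_-)+\alpha_+\mathbb E[Z]+\alpha_-(1-\mathbb E[Z]).$$

Since $\alpha_+-\alpha_-=1-\beta\mu$, this gives

$$\mathbb E[Z]=\frac{1-\alpha_+}{\beta\mu}.$$

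Step (2) stops an i.i.d. sequence of pairs $(c,U)$ at its first visit to the set $\{U>e^{-\theta_ac}\}$. The last pair is thus independent of the list of earlier pairs. The bit $Z$ depends only on that list, so $Z$ and $c^*$ are independent.

The law of $c^*$ is the cost law reweighted by $1-e^{-\theta_ac}$. Hence

$$\mathbb E[\phi(c^*)]=\frac{\mu}{\mathbb E[1-e^{-\theta_ac}]}=:H.$$

By Wald's identity, $H$ is also the mean cost of step (2). The loop in step (3), if entered, has mean cost $\mu/(1-\alpha_+)$. The combined cost $T$ of steps (2) and (3) therefore satisfies

$$\mathbb E[T]=H+\frac{1-\alpha_+}{\beta\mu}\cdot\beta(b-H)\cdot\frac{\mu}{1-\alpha_+}=b.$$

Including step (1), we get $\mathbb E[C]=\mu+\frac{1-\mu}{b}\,b=1$.

**The tail.** By (13), each loop continues after a cost $c$ with probability at most $e^{-\theta_ac}$. For its total to exceed $1+v$, it must continue past the pull at which its running cost first exceeds $v$. Given the cost sequence, this has probability at most $e^{-\theta_av}$.

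The two loops use independent samples. Thus $T$ is stochastically dominated by $2+Y_1+Y_2$, and $C$ by $3+Y_1+Y_2$, where $Y_1,Y_2$ are independent exponential variables of rate $\theta_a$. This proves (4) and the stated value of $M$.

It also gives $\mathbb E[T^2]\le(2+2/\theta_a)^2+2/\theta_a^2<14$. Since $b>1$,

$$\mathbb E[C^2]\le\mathbb E\big[c_0^2+2c_0(1-c_0)+14(1-c_0)\big]\le14.$$

**The regret.** This part follows the exponential-weights analysis of Auer et al. (2002), with a logarithmic loss estimate in the spirit of Neu (2015).

Let $\mathbb E_t$ condition on the past and on the adversary's current choice. For later use, we assume only that for some $\gamma\ge0$ and every arm $i$,

$$1-\gamma\le\mathbb E_t[C_t\mid I_t=i]\le1,\qquad\mathbb E_t[C_t^2\mid I_t=i]\le14. \tag{14}$$

Put $\ell_t=C_t-R_t\in[0,C_t]$, $\ \bar\rho_{i,t}=1-\rho_{i,t}$ and $z_{i,t}=\eta\ell_t\mathbb 1_{I_t=i}/p_{i,t}$. Then

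$$\mathrm{Reg}(n)\le\max_i\sum_t(\ell_t-\bar\rho_{i,t})+\max_i\sum_t\bar\rho_{i,t}(1-C_t). \tag{15}$$

We will twice use the following consequence of Jensen's inequality. If $\mathbb E[e^{X_i}]\le1$ for $i=1,\dots,K$, then $\mathbb E[\max_iX_i]\le\ln K$.

Since $1/(1+z)\le1-z+z^2$ for $z\ge0$, round $t$ multiplies the total weight by at most $\exp(-\eta\ell_t+\eta^2\ell_t^2/p_{I_t,t})$. Comparing the final total with the final weight of arm $i$ gives

$$\eta\sum_t\ell_t\le\ln K+\sum_t\ln(1+z_{i,t})+\eta^2\sum_t\frac{\ell_t^2}{p_{I_t,t}}.$$

Wald's identity and (14) give $\mathbb E_t[1+z_{i,t}]\le e^{\eta\bar\rho_{i,t}}$ and $\mathbb E_t[\ell_t^2/p_{I_t,t}]\le14K$. Take $X_i=\sum_t\big(\ln(1+z_{i,t})-\eta\bar\rho_{i,t}\big)$. The first maximum in (15) then has expectation at most

$$\frac{2\ln K}\eta+14\eta nK=4\sqrt{7nK\ln K}.$$

For $\xi>0$, the inequality $e^{-z}\le1-z+z^2/2$ on $z\ge0$ gives

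$$\mathbb E_t\exp\big(\xi\bar\rho_{i,t}(1-C_t)\big)\le\exp(\xi\gamma+7\xi^2).$$

The second maximum in (15) therefore has expectation at most $n\gamma+7\xi n+(\ln K)/\xi$. Optimizing $\xi$ and using $K\ge2$, we conclude that

$$\mathbb E[\mathrm{Reg}(n)]\le4\sqrt{7nK\ln K}+2\sqrt{7n\ln K}+n\gamma\le15\sqrt{nK\ln K}+n\gamma. \tag{16}$$

Algorithm 1 satisfies (14) with $\gamma=0$. ∎

### D. Proof of Corollary 1

For the lower bound, apply Theorem 1 with $\theta=\theta_a+1$ and $M=e^{\theta B}$.

For the upper bound, couple a capped round of cost $C'$ with an uncapped round of cost $C$. Then $C'\le\min(C,B)$ and $C-C'\le(C-B+1)_+$. By (4),

$$1-\mathbb E[C']\le\int_{B-4}^\infty(1+\theta_av)e^{-\theta_av}\,dv\le Be^{-\theta_a(B-4)}.$$

So (14) holds with $\gamma=Be^{-\theta_a(B-4)}$, and (16) applies. ∎

### E. Proof of Proposition 1

Since $\theta>\vartheta_a$, there is an admissible $c$ with $(1-c)e^{\theta c}\ge1$. One may take $c=a$ if $a>0$, and a small $c$ if $a=0$.

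Let $\sigma_k$ be the probability of making pull $k+1$ on the constant sequence $c$, and put $d_k=1-c\sum_{j<k}\sigma_j$. On the sequence with $k$ costs $c$ followed by costs 1, the expected total is 1. This forces $\sigma_k\le d_k$. Hence $d_{k+1}\ge(1-c)d_k$, and so $d_k\ge(1-c)^k$.

On the constant sequence, $\mathbb E[C]=1$ gives $d_k=\mathbb E(C-kc)_+$. Since $\theta\ge1$, we have $v\le e^{\theta v}$ for $v\ge0$. Thus, for every $k$,

$$\mathbb E\big[e^{\theta C}\mathbb 1_{C>kc}\big]\ge e^{\theta kc}d_k\ge1.$$

If $\mathbb E[e^{\theta C}]$ were finite, the left side would tend to zero as $k\to\infty$. ∎
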